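\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[round]{natbib}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\spn}{span}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cZ}{\mathcal Z}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{How many raking variables does multiple robustness require?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marginal generalized raking calibrates two-phase sampling weights on one variable, the projected influence function of the estimand. We ask how many raking variables are needed to protect against a wrong missing-data model. The variables may depend arbitrarily on the ideal-data law, and any analytic, doubly robust analysis may be applied to the raked sample. We assume a binary outcome, logistic working models with nonzero effects, $p\ge2$ bounded continuous confounders, and sufficiently informative error-prone phase 1 records. Then $2p+4$ variables are necessary and sufficient for the average treatment effect or the relative risk, and $2p+3$ for a treatment-specific mean. For that mean, with the outcome modeled in the treated arm only, we also solve the problem for every smaller number $k$ of variables. If the sampling probabilities have relative error $\delta\to0$, the best attainable worst-case asymptotic bias has order $\delta$ for $k=0$, $\delta^2$ for $1\le k\le p+1$, $\delta^3$ for $p+2\le k\le2p+1$, and $\delta^5$ for $k=2p+2$.
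\end{abstract}

\section{Introduction}

Generalized raking adjusts the weights of a subsample until they reproduce selected totals of the whole cohort \citep{deville}. In two-phase studies, raking on the projected influence functions of a vector of regression coefficients \citep{breslow,lumley} gives a convenient version of augmented inverse probability weighting \citep{rrz}. The projections can be estimated by multiple imputation \citep{han}.

Recent work has turned to marginal estimands. \citet{qiu} compare regression-based raking with targeted estimators, whose robustness follows from a second-order remainder. \citet{williamson} propose marginal generalized raking (MGR), which rakes on the projected influence function of the estimand alone. It then fits the outcome regression and propensity score with the raked weights and computes an augmented inverse probability of treatment weighted (AIPTW) estimator. They describe MGR as multiply robust: it should suffice to get one of the missing-data model and the raking variable right, together with one of the two regression models. Their theorem, however, assumes that one of the two \emph{fitted} regressions converges to the truth. When the weights are wrong, correct specification does not ensure this. The difficulty is separate from that of specifying compatible working models \citep{evans}, and it persists when the imputation law is known.

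Adding the scores of both regressions to the raking variables restores robustness, by the usual argument for vector parameters. With $p$ confounders this uses about $2p$ variables, and one might hope that a better choice of variables or of final estimator would need far fewer. For logistic working models and informative error-prone phase 1 data, we prove that not even one can be saved. We also find the best order of bias for a treatment-specific mean at every smaller number of variables, when the outcome is modeled in the treated arm. The successive orders are $1,2,3$ and $5$.

The closest lower bounds that we know concern elicitation complexity \citep{lambert}. \citet{frongillo} show that, on a sufficiently rich convex class of laws, the minimum of an expected loss over $j$ parameters requires $j+1$ identifying equations. We borrow their idea of studying linear subspaces on which a functional is constant. Their bounds do not apply here, because double robustness prescribes a functional only on a nonconvex union of two models. Counting parameters can in fact give the wrong answer: with a linear outcome model, $p+2$ variables suffice for a treatment-specific mean. That saving comes from the double robustness of covariate balancing \citep{zhao}. The analysis that attains our intermediate orders is the bias-reduced estimator of \citet{vermeulen}.

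Section~\ref{sec:main} sets out the problem and states the results. Section~\ref{sec:example} computes the limit of MGR in a small example, and Section~\ref{sec:conclusions} concludes. All proofs are in the Supplementary Material.

\section{Raking with a limited number of variables}\label{sec:main}

\subsection{Data structure and notation}

The ideal data are $D=(L,X,Y)$, with confounders $L\in\mathbb R^p$, a binary exposure $X$, and an outcome $Y$ that is binary unless stated otherwise. We observe independent copies of $O=(V,R,RD)$, where $V$ is the phase 1 record and $R$ indicates membership in phase 2. Data are missing at random, with $\Pr(R=1\mid V,D)=\pi(V)$. Let $P$ be the law of $(V,D)$, let $E$ denote expectation under $P$, and let $\|\cdot\|$ be the supremum norm.

Write $Q(x,l)=E(Y\mid X=x,L=l)$, $g(l)=P(X=1\mid L=l)$ and $z=(1,L^\top)^\top$. As in \citet{williamson}, the working models are
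\begin{equation}\label{eq:models}
Q_\beta(X,L)=\expit\{(1,X,L^\top)\beta\},\qquad g_\gamma(L)=\expit(z^\top\gamma).
\end{equation}
With $\mu_x=E\{Q(x,L)\}$, the estimand $\tau$ is $\mu_1$, the average treatment effect (ATE) $\mu_1-\mu_0$, or the relative risk (RR) $\mu_1/\mu_0$.

\subsection{Raking procedures and their bias}

The initial weights are $1/\pi^*(V)$, where $\pi^*$ is bounded away from $0$ and $1$. Put $r=\pi/\pi^*$. The weighted phase 2 sample represents the law $P_r$ given by $dP_r=r\,dP/E(r)$.

A \emph{raking procedure} has two parts. The first is a vector $a(V)$ of $k$ bounded raking variables; the constant is included without being counted. These variables may depend on $P$ in any way, as optimal raking variables do, but not on $\pi$. Raking replaces $r$ by
\[
r^a=\frac{r\exp(\lambda^\top a)}{E\{r\exp(\lambda^\top a)\}},\qquad\text{where $\lambda$ solves } E(r^aa)=E(a).
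\]
The second part is an \emph{analysis} $T$, a functional applied to the raked sample. We work throughout with the large-sample limit $T(P_{r^a})$ and define
\[
\Bias(\delta)=\sup_{\|r-1\|\le\delta}\,|T(P_{r^a})-\tau(P)|.
\]
If both regression models are correct and the raking variables are computed exactly, multiple robustness requires $\Bias(\delta)=0$.

We use four assumptions:
\begin{itemize}
\item[(A1)] \textit{(continuous confounders)} $p\ge2$, and $L$ is bounded with a Lebesgue density;
\item[(A2)] \textit{(informative phase 1 data)} there is a bounded linear map $J:L^\infty(D)\to L^\infty(V)$ that preserves bounded almost sure convergence, with $J1=1$ and $E(Jf\mid D)=f$;
\item[(A3)] \textit{(correct working models)} both models in \eqref{eq:models} hold under $P$, at $(\beta_0,\gamma_0)$, and the coefficient of $X$ and both coefficient vectors of $L$ are nonzero;
\item[(A4)] \textit{(smooth, doubly robust analysis)} for $r$ near $1$ in $L^\infty(V)$, the map $r\mapsto T(P_r)$ is real analytic, and $T(P_r)=\tau(P_r)$ whenever $P_r$ satisfies either working model.
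\end{itemize}
Assumption (A2) is suited to validation studies. It holds if $V=(L,X^*,Y^*)$ and the misclassification matrix of $(X^*,Y^*)$ given $(X,Y)$ has an inverse bounded in $L$. It also holds if $V$ is an error-prone copy of $D$ whose law is absolutely continuous with respect to that of $D$, and $P(V=D\mid D)\ge c>1/2$ (Section~\ref{sec:reduction}). By the implicit function theorem, the smoothness in (A4) holds for any analysis defined by analytic estimating equations with a nonsingular Jacobian. An example is AIPTW with maximum likelihood fits.

\subsection{The number of variables needed for multiple robustness}

Define the AIPTW pseudo-outcomes
\[
\psi_1=\frac{X\{Y-Q_\beta(1,L)\}}{g_\gamma(L)}+Q_\beta(1,L),\qquad
\psi_0=\frac{(1-X)\{Y-Q_\beta(0,L)\}}{1-g_\gamma(L)}+Q_\beta(0,L).
\]
Let $S(D;\theta)$, with $\theta=(\beta,\gamma,\tau)$, stack the two logistic scores and one of $\psi_1-\tau$, $\psi_1-\psi_0-\tau$ or $\psi_1-\tau\psi_0$, according to the estimand. For $\mu_1$, use the $p+1$ outcome scores of the treated arm alone. Then $S$ has dimension
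\[
k^*=2p+3\ \text{ for $\mu_1$},\qquad k^*=2p+4\ \text{ for the ATE and RR}.
\]

\begin{algorithm}
\caption{Raking on the stacked estimating function}\label{alg}
\begin{algorithmic}[1]
\State given an imputation law $\Gamma$ for $D$ given $V$, set $\bar S(V;\theta)=E_\Gamma\{S(D;\theta)\mid V\}$;
\State find $\theta^*$ at which $\bar S$ has cohort mean zero;
\State rake the initial weights on $a(V)=\bar S(V;\theta^*)$;
\State find $\theta$ at which $S$ has raked phase 2 mean zero, and report its last coordinate.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:count}
Suppose that (A1)--(A3) hold.
\begin{itemize}
\item[(a)] Every raking procedure with $k<k^*$ that satisfies (A4) has $\Bias(\delta)>0$ for all small $\delta>0$.
\item[(b)] Algorithm~\ref{alg} with the true imputation law uses $k^*$ variables, satisfies (A4), and has $\Bias(\delta)=0$ for all small $\delta$.
\end{itemize}
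\end{theorem}

The new content is part (a). The standard argument for (b) also shows, without (A2) or (A3), that Algorithm~\ref{alg} is multiply robust. Provided its equations have unique solutions, its limit is $\tau(P)$ if one of $\pi^*$ and $\Gamma$ is correct and one of the two regression models is correct.

One could reduce the number of raking variables by fitting the regressions to the imputed cohort. The next result shows that this only moves the constraints to another part of the estimator.

\begin{corollary}\label{cor}
Suppose that (A1)--(A3) hold and that $\pi$ is bounded away from $0$ and $1$. Let an estimator of $\tau$ be one coordinate of the root of a finite system of estimating functions $\Phi(O;\theta)$, with population root $\theta_0$. Suppose that $\theta\mapsto\Phi(\cdot\,;\theta)$ is analytic into $L^\infty$ and that its mean Jacobian at $\theta_0$ is nonsingular. Suppose also that the nearby root gives the correct value of $\tau$ under every nearby missing-data mechanism and every nearby $P_r$ that satisfies either working model. Then at least $k^*$ components of $\Phi(O;\theta_0)$ are nonconstant on $\{R=0\}$.
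\end{corollary}

All laws $P_r$ share the same imputation law, so the last hypothesis is part of multiple robustness. The corollary places no limit on equations that use only phase 2 records.

\subsection{The best order of bias with fewer variables}

We now take $\tau=\mu_1$ and model only the regression that enters this estimand:
\begin{equation}\label{eq:arm}
Q_\beta(1,L)=\expit(z^\top\beta),\qquad g_\gamma(L)=\expit(z^\top\gamma).
\end{equation}
Abbreviate $Q=Q(1,L)$ and $g=g(L)$, and let $\phi=X(Y-Q)/g+Q-\mu_1$. Put $\dot Q=Q(1-Q)$ and $\bar l=E\{(1-g)\dot QL\}/E\{(1-g)\dot Q\}$. Table~\ref{tab} lists $2p+3$ functions of $D$ in order. The \emph{bias-reduced analysis} \citep{vermeulen} evaluates the mean of $\psi_1$ at its stationary point in $(\beta,\gamma)$; we take the stationary point nearest the maximum likelihood fit.

\begin{table}[h]
\centering
\caption{The optimal order $\delta^{e(k)}$ of the bias, and functions that attain it.}\label{tab}
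\begin{tabular}{lclc}
\toprule
Number of variables & $e(k)$ & Functions added to reach this row & Number added\\
\midrule
$k=0$ & 1 & none & 0\\
$1\le k\le p+1$ & 2 & $\phi$ & 1\\
$p+2\le k\le2p+1$ & 3 & $X(Y-Q)(1/g-1)z$ & $p+1$\\
$k=2p+2$ & 5 & $(X/g-1)\dot Q(L-\bar l)$ & $p$\\
$k=2p+3$ & no bias & $(X/g-1)\dot Q$ & 1\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}\label{thm:order}
Suppose that (A1) and (A2) hold and that $P$ satisfies both models in \eqref{eq:arm}, with $Q$ and $g$ nonconstant. Let (A4) refer to these models.
\begin{itemize}
\item[(a)] For every raking procedure with $k\le2p+2$ that satisfies (A4), there is $c>0$ such that $\Bias(\delta)\ge c\,\delta^{e(k)}$ for all small $\delta$.
\item[(b)] The bias-reduced analysis satisfies (A4). Raked on the conditional means given $V$ of the first $k$ functions in Table~\ref{tab}, it has $\Bias(\delta)=O(\delta^{e(k)})$. With all $2p+3$, it has $\Bias(\delta)=0$ for small $\delta$.
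\item[(c)] Suppose instead that $Y$ is bounded, $\mathrm{Var}(Y\mid X=1,L)$ is bounded away from zero, and the outcome model is $Q_\beta(1,L)=z^\top\beta$. Then the optimal orders for $k\le p+1$ are unchanged, and $p+2$ variables give zero bias for small $\delta$.
\end{itemize}
\end{theorem}

Thus a single variable already achieves the best order available with $p+1$. In the first four rows of the table, the optimal asymptotic bias is $o(n^{-1/2})$ exactly when $\delta$ is $o(n^{-1/2})$, $o(n^{-1/4})$, $o(n^{-1/6})$ and $o(n^{-1/10})$, respectively. The fifth-order row arises because shifting the propensity intercept merely rescales $1/g-1$, so leaving that direction unconstrained costs very little.

\section{An exact example}\label{sec:example}

The bias need not be small in practice. The following example uses the missing-confounder design of \citet{williamson}. It falls outside (A1)--(A3), and we check it directly.

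Let $Z$, $X$ and $Y$ be independent fair binary variables. Let $W$ be an independent covariate measured only in phase 2, so that $L=(Z,W)$ and $V=(Z,X,Y)$. Both logistic working models are correct, and $\mu_1=\mu_0=1/2$. Let $\pi$ be as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $X=1,\ Y=1$ & $X=1,\ Y=0$ & $X=0$\\
\midrule
$Z=1$ & $9/16$ & $15/16$ & $1/4$\\
$Z=0$ & $7/16$ & $1/16$ & $3/4$\\
\bottomrule
\end{tabular}
\end{center}
Since $E(\pi\mid Z)=E(\pi\mid X,Y)=1/2$, a main-effects logistic missing-data model converges to $\pi^*=1/2$. The optimal MGR variable for $\mu_1$ is $2X(Y-1/2)$. It is a function of $(X,Y)$, so it is already calibrated in the limit.

Under the weighted law, $Z$ is still fair and the propensity scores in its two strata are $3/4$ and $1/4$, which the logistic model fits exactly. The treated means are $3/8$ and $7/8$. Hence MGR converges to $5/8$ rather than $1/2$, although its raking variable is exact. Likewise its ATE converges to $1/8$ and its RR to $5/4$, when there is no effect. Conditions (B1) and (B2) of \citet{williamson} both fail here because the regressions are fitted with the raked weights. Algorithm~\ref{alg} with the true imputation law has the correct limits.

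\section{Conclusions}\label{sec:conclusions}

Under (A1)--(A4), a multiply robust raking estimator of the ATE or RR needs one raking variable for each coefficient in the two logistic working models, and one more for the estimand. If the sampling probabilities are known by design, then $\delta=0$ and this issue does not arise. It matters when missingness is outside the investigator's control.

Our results concern large-sample limits, and their constants depend on the law and the procedure. We have determined the intermediate orders only for $\mu_1$ under \eqref{eq:arm}. A confounder with no phase 1 surrogate violates (A2). If such confounders are independent of $V=(Z,X,Y)$, they remain so under every $P_r$, and the lower bounds can be applied to $D=V$ with $p=\dim Z$. We have not determined the exact count for general missing-confounder designs.

\section*{Supplementary Material}
\setcounter{section}{0}
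\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Reduction to the ideal data}\label{sec:reduction}

Center the raking variables and discard linear dependencies. Then $\lambda$ minimizes the strictly convex, coercive function $E\{r\exp(\lambda^\top a)\}$. It therefore exists, and the implicit function theorem gives $\|r^a-1\|=O(\|r-1\|)$.

By (A2) and the Radon--Nikodym theorem, each functional $f\mapsto E(a_jJf)$ is represented by an integrable function of $D$ with mean zero. Let $\cA$ be the span of these functions, so that $\dim\cA\le k$. For $a\in\cA$ we write $a(f)=E(af)$, and we let $\cN\subset L^\infty(D)$ be the common kernel. Note that $1\in\cN$.

For $f$ near $1$, write $T(f)=T(P_{Jf})$. The law of $D$ under $P_{Jf}$ has density $f/E(f)$ with respect to its law under $P$. If $f\in\cN$, then $r=Jf$ has $\lambda=0$, so
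\begin{equation}\label{eq:reduce}
|T(f)-\tau(P)|\le\Bias(\|J\|\,\|f-1\|)\qquad\text{for $f\in\cN$ near $1$}.
\end{equation}
Our lower bounds use only \eqref{eq:reduce}. These weights are already calibrated, so the bounds do not depend on the choice of distance. If $\pi^*$ is the limit of a logistic regression on an intercept and $q$ covariates, its score equations add $q$ linear constraints on $f$ and fix the scale of $r$. The lower bounds then hold with $k+q$ in place of $k$.

To verify (A2) for an error-prone copy, let $Kf=E\{f(V)\mid D\}$. This is well defined on $L^\infty(D)$ by absolute continuity, and $\|I-K\|\le2(1-c)<1$. Then $J=\sum_{i\ge0}(I-K)^i$ has the required properties. For misclassification, $J$ applies the inverse matrix at each value of $L$.

By (A1), an analytic function of $L$ that vanishes with positive probability vanishes identically. In particular, exponentials $e^{\vartheta^\top L}$ with distinct $\vartheta\in\mathbb C^p$ are linearly independent over the polynomials. We use these facts repeatedly.

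\section{The number of variables}

We allow complex regression coefficients, so that we can use the following standard fact \citep{chirka}: the common zero set of $j$ holomorphic functions on an open subset of $\mathbb C^n$ has dimension at least $n-j$ at each of its points.

\subsection{Two lemmas}

Assume that (A1)--(A4) hold and that $\Bias(\delta)=0$ for some $\delta>0$. We treat the two working models together. Let $(B,C,\tilde z,\theta_0)$ be $(X,L,z,\gamma_0)$ for the propensity model and $(Y,(X,L),(1,X,L^\top)^\top,\beta_0)$ for the outcome model. Define
\[
\cZ_\theta=\big\{f\in L^\infty(D):E[f\{B-\expit(\tilde z^\top\theta)\}\mid C]=0\big\},\qquad
\cZ=\cZ_{\theta_0},\qquad e_b=\exp(B\tilde z^\top b).
\]
The positive elements of $\cZ_\theta$ give the laws that satisfy the model with coefficient $\theta$, and $\cZ_{\theta_0+b}=e_b\cZ$ for real $b$. The integrable functions that annihilate $\cZ_\theta$ are those of the form $F(C)\{B-\expit(\tilde z^\top\theta)\}$. Let $\cH$ be the subspace of $\cA$ that annihilates $\cZ$, written $\cH_g$ or $\cH_Q$ according to the model.

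Let $(\kappa,c_0)$ be $(0,\tau(P))$ for $\mu_1$, $(1,\tau(P))$ for the ATE, and $(\tau(P),0)$ for the RR. Put $h_\theta=\chi_1-\kappa\chi_0-c_0$, where $\chi_x=Q_\beta(x,L)$ for the outcome model, and $\chi_1=XY/g_\gamma$ and $\chi_0=(1-X)Y/(1-g_\gamma)$ for the propensity model.

Choose a basis $a_1,\dots,a_s$ of a complement of $\cH$ in $\cA$, and $w_1,\dots,w_s\in\cZ$ with $a_i(w_j)=I(i=j)$. For $w\in\cZ$ and $b$ in a small complex ball, there is a unique $w(b)\in w+\spn_{\mathbb C}(w_1,\dots,w_s)$ such that $a_i\{e_bw(b)\}=0$ for all $i$. It is holomorphic in $b$, linear in $w$, and near $1$ when $(w,b)$ is near $(1,0)$. Set
\[
\Sigma_w=\{b:a\{e_bw(b)\}=0\text{ for all }a\in\cH\}.
\]

\begin{lemma}\label{lem:complex}
For $w\in\cZ$ near $1$, the set $\Sigma_w$ contains $0$ and has dimension at least $\dim\theta-\dim\cH$ there. For every small $b\in\Sigma_w$, some $a$ in the complex span of $\cA$ satisfies
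\begin{equation}\label{eq:span}
E\{e_bv\,(a-h_{\theta_0+b})\}=0\qquad\text{for all }v\in\cZ.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from the definition of $\cH$ and the dimension bound above. For real $b$ and real $f=e_bv$ with $v\in\cZ$ near $1$, double robustness gives
\[
E(fh_{\theta_0+b})=\{T(f)-\tau(P)\}E(f\chi),
\]
where $\chi=\chi_0$ for the RR and $\chi=1$ otherwise. By \eqref{eq:reduce}, $T(f)=\tau(P)$ on $\cN$ near $1$. Since $T$ is analytic, both identities extend to complex arguments.

Fix $b\in\Sigma_w$ and consider the complex linear space of $v\in\cZ+i\cZ$ such that $\cA$ annihilates $e_bv$. It contains $w(b)$, and the linear functional $v\mapsto E(e_bvh_{\theta_0+b})$ vanishes near that point. The functional therefore vanishes on the whole space, so it is a linear combination of the functionals that define the space.
\end{proof}

\begin{lemma}\label{lem:poles}
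Let $\cF$ be a finite-dimensional space of complex functions of $L$. Only countably many pairs $(c,\vartheta)\in\mathbb C\times\mathbb C^p$ with $c\ne0$ and $\vartheta\ne0$ satisfy
\[
\frac{ce^{\vartheta^\top L}}{1+ce^{\vartheta^\top L}}\in\cF+e^{\vartheta^\top L}\cF.
\]
\end{lemma}

\begin{proof}
The rational functions $ct/(1+ct)$ have distinct poles and are linearly independent. Hence each $\vartheta$ occurs with finitely many $c$.

Suppose that uncountably many $\vartheta$ occur, and let $F_1,\dots,F_n$ be a basis of $\cF$. We can choose $n+1$ pairs $(c_i,\vartheta_i)$ with the $\vartheta_i$ linearly independent over $\mathbb Q$. The functions $t_i=e^{\vartheta_i^\top L}$ are then algebraically independent, and
\[
\frac{c_it_i}{1+c_it_i}=\sum_{j=1}^nM_{ij}(t_i)F_j,
\]
with each $M_{ij}$ affine. The $n+1$ rows of $M$ are dependent over $\mathbb C(t_1,\dots,t_{n+1})$. Cramer's rule, applied to a minimal dependent set of rows, gives a relation $\sum_i\Delta_iM_{ij}=0$ for all $j$. Here the $\Delta_i$ are polynomials, not all zero, and $\Delta_i$ does not involve $t_i$. Thus $\sum_i\Delta_ic_it_i/(1+c_it_i)=0$ as a rational function. If $\Delta_i\ne0$, the $i$th term has a pole in $t_i$ and no other term does. This is a contradiction.
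\end{proof}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}[Proof of (a)]
Suppose that $\Bias(\delta)=0$ for some $\delta>0$. We show that $\dim\cA\ge k^*$.

\emph{Step 1: the outcome model.} Take a small $b\in\Sigma_1$ and put $\beta=\beta_0+b$. Write $t=\exp\{(1,0,L^\top)\beta\}$, and let $\rho$ be the exponential of the coefficient of $X$. By (A3), $\rho\ne1$ and the coefficient vector of $L$ is nonzero. Taking $v$ in \eqref{eq:span} to be an arbitrary bounded function of $(X,L)$ gives
\[
a(L,x,0)+\rho^xt\,a(L,x,1)=(1+\rho^xt)\,h_\beta,\qquad x=0,1.
\]
Direct calculation shows that
\begin{align*}
(1+t)h_\beta&=(1-1/\rho)\,Q_\beta(1,L)+(1-\kappa-c_0)t-c_0,\\
(1+\rho t)h_\beta&=\kappa(\rho-1)\,Q_\beta(0,L)+(1-\kappa-c_0)\rho t-c_0.
\end{align*}
Let $\cF$ be spanned by $1$ and all sections $a(\cdot,x,y)$ of elements of $\cA$. Then $Q_\beta(1,L)\in\cF+t\cF$, and the same holds for $Q_\beta(0,L)$ if $\kappa\ne0$. By Lemma~\ref{lem:poles}, $\Sigma_1$ near $0$ is countable if $\kappa\ne0$, and lies in countably many complex lines if $\kappa=0$. Since $\dim\beta=p+2$, Lemma~\ref{lem:complex} gives
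\begin{equation}\label{eq:HQ}
\dim\cH_Q\ge p+2\ \text{ for the ATE and RR},\qquad\dim\cH_Q\ge p+1\ \text{ for }\mu_1.
\end{equation}

\emph{Step 2: the propensity model.} It remains to show that $\dim\cA\ge\dim\cH_Q+p+2$. Note that $\cH_Q$ contains no nonzero function of $(X,L)$.

Suppose first that $\dim\cH_g\ge p+1$. Lemma~\ref{lem:complex} for the outcome model at $b=0$ gives $a\in\cA$ with $E(a\mid L)=h_{\beta_0}$. This function is nonzero, since as a rational function of $t$ it has a pole at $-1/\rho$. Every element of $\cH_Q\oplus\cH_g$ has mean zero given $L$, so $a$ lies outside this sum and the bound follows.

Now suppose that $\dim\cH_g\le p$, and apply Lemma~\ref{lem:complex} to the propensity model. Taking $v=F(L)X\{Y-Q(1,L)\}$ in \eqref{eq:span} gives
\[
a(L,1,1)-a(L,1,0)=1+\exp\{-z^\top(\gamma_0+b)\}.
\]
The left side lies in a fixed finite-dimensional space, so only finitely many slope vectors occur among small $b\in\Sigma_w$. Near $0$, therefore, $\Sigma_w$ lies in the intercept axis. Its dimension is at least $p+1-\dim\cH_g\ge1$. Hence $\dim\cH_g=p$, and by the identity theorem $\Sigma_w$ contains all points of that axis in the ball.

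Fix a real $b\ne0$ on the axis. For $a\in\cH_g$, we have $a\{e_bw(b)\}=0$ for all $w\in\cZ$ near $1$, and so for all $w\in\cZ$ by linearity. If $a_i(e_bw)=0$ for all $i$, then $w(b)=w$. Thus, on $\cZ_{\gamma_0+b}$, every element of $\cA$ is a combination of $a_1,\dots,a_s$. It follows that $\cA$ contains a $p$-dimensional space of functions $F(L)(X-g_{\gamma_0+b})$. This space meets $\cH_g$ only at zero, because $g_{\gamma_0+b}\ne g$ everywhere. So $\cA$ contains $2p\ge p+2$ independent functions of $(X,L)$, and the bound follows again. With \eqref{eq:HQ}, this proves (a).
\end{proof}

\begin{proof}[Proof of (b)]
The analysis is AIPTW with maximum likelihood fits, which satisfies (A4). Its equations have a unique solution near $P$, since both log-likelihoods are strictly concave and the last equation is linear in $\tau$ with nonzero slope. If $\Gamma$ is correct, then $E\{S(D;\theta^*)\}=0$ and
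\[
E\{r^aS(D;\theta^*)\}=E(r^aa)=E(a)=0.
\]
So the raked equations have the same solution as the ideal-data equations. If instead $\pi^*=\pi$, then $r^a=1$ and the same conclusion holds for any $\Gamma$. That solution gives $\tau(P)$ when either regression model is correct.
\end{proof}

\subsection{Proof of Corollary~\ref{cor}}

\begin{proof}
Let $\Phi^0(V;\theta)$ be the value of $\Phi$ when $R=0$. For $r$ near $1$ with $E(r)=1$, generate data from $P_r$ with sampling probability $\pi/r$. The law of the observed data restricted to $\{R=1\}$ does not depend on $r$, and the mean of $\Phi$ is
\[
E\{\Phi(O;\theta)\}+E\{(r-1)\Phi^0(V;\theta)\}.
\]
Define $T(P_r)$ as the relevant coordinate of its root near $\theta_0$. By hypothesis, $T$ satisfies (A4). Take the nonconstant components of $\Phi^0(V;\theta_0)$ as raking variables. After raking, the root is $\theta_0$, so this procedure has zero bias for small $\delta$. Theorem~\ref{thm:count}(a) now applies.
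\end{proof}

\section{The order of the bias}

\subsection{Coordinates}

Put $d=p+1$. Let $\cS$ be the $d$-dimensional space of affine functions of $L$, and let $\omega=1/g-1=e^{-z^\top\gamma_0}$. We restrict $T$ and $\cA$ to bounded functions of the form
\[
f=(1-X)f_0(L)+X\{f_1(L)+f_2(L)(Y-Q)\}.
\]
In this section $m$, $x$ and $y$ denote the following bounded functions of $L$:
\[
m=E(fX\mid L),\qquad x=E\{f(X/g-1)\mid L\},\qquad y=E\{fX(Y-Q)\mid L\}.
\]
The map $f\mapsto(m,x,y)$ is a linear isomorphism onto $L^\infty(L)^3$ and sends $1$ to $(g,0,0)$. Each $a\in\cA$ acts as $E(a^mm+a^xx+a^yy)$, with integrable components. The functional $\phi(f)=E(\phi f)$ has components
\[
\phi^m=(Q-\mu_1)/g,\qquad\phi^x=\mu_1-Q,\qquad\phi^y=1+\omega.
\]

Under the law given by $f$, the treated regression is $Q+y/m$, the inverse propensity score is $1/g-x/m$, and $E(f\mid L)=m/g-x$. Hence $E(f)\{\mu_1(f)-\mu_1\}=\phi(f)-E(xy/m)$. Define
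\[
U(f)=\phi(f)-E(f)\{T(f)-\mu_1\}.
\]
By (A4), $U=E(xy/m)$ on both working models. Index each model by the change $s\in\cS$ in its linear predictor. The outcome model is then
\begin{equation}\label{eq:side}
y=m\,q(s),\qquad q(s)=q_1s+q_2s^2+O(\|s\|^3),\qquad\text{and on it }\ U=E\{x\,q(s)\},
\end{equation}
with $q_1=\dot Q$ and $q_2=\dot Q(1-2Q)/2$. The propensity model has the same description with $x$ and $y$ interchanged and $q(s)=\omega(1-e^{-s})$, so that $q_1=\omega$ and $q_2=-\omega/2$.

Let $U_j$ be the $j$th derivative of $U$ at $1$. Since $U$ vanishes on $\{y=0\}$ and on $\{x=0\}$, we have $U_1=0$. Apply \eqref{eq:reduce} along lines $1+tv$ with $v\in\cN$. We find that, for small $\delta$, the bias is at least a positive multiple of $\delta$, $\delta^2$ or $\delta^3$, respectively, if the first, second or third of the following conditions fails:
\[
\text{(C1)}\ \ \phi\in\cA;\qquad\text{(C2)}\ \ U_2=0\text{ on }\cN\times\cN;\qquad\text{(C3)}\ \ U_3(v,v,v)=0\text{ for }v\in\cN.
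\]

\subsection{A dimension inequality}

We use the notation of \eqref{eq:side}; everything also holds for the propensity model after interchanging $x$ and $y$. Let $\cZ=\{y=0\}$, and let $\cH$ be the subspace of $\cA$ that annihilates $\cZ$. The tangent space $\cT$ of the model consists of the vectors $v=(m_v,x_v,gq_1s_v)$ with $s_v\in\cS$. The coefficient directions left free by raking are
\[
\cB=\{s_v:v\in\cN\cap\cT\},\qquad u=\dim\cB.
\]
The common kernel of $\cH$ is $\cN+\cZ$. Hence $s\in\cB$ if and only if $\cH$ annihilates $(0,0,gq_1s)$, and
\begin{equation}\label{eq:H}
\dim\cH\ge d-u,\quad\text{with equality only if no nonzero $a\in\cA$ annihilates $\cT$.}
\end{equation}
Write $\cB^2$ for the span of the products of two elements of $\cB$.

\begin{lemma}\label{lem:dim}
If (C1) and (C2) hold, then $\dim\cA\ge d+1$. If also (C3) holds and $u\ge1$, then
\begin{equation}\label{eq:dim}
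\dim\cA\ge\dim\cH+\dim\spn(\phi^x,\ q_1\cS,\ q_2\cB^2).
\end{equation}
\end{lemma}

\begin{proof}
For $v\in\cT$, the curve $(g+tm_v,\ tx_v,\ (g+tm_v)q(ts_v))$ lies in the model. It equals $1+tv+t^2w_v+O(t^3)$, where $w_v=(0,0,m_vq_1s_v+gq_2s_v^2)$. Comparing the Taylor expansion of $U$ along this curve with \eqref{eq:side} gives, for $v,v'\in\cT$,
\begin{align}
U_2(v,v')&=E\{q_1(x_vs_{v'}+x_{v'}s_v)\},\label{eq:two}\\
U_2(v,w_v)+U_3(v,v,v)/6&=E(x_vq_2s_v^2).\label{eq:three}
\end{align}
For $v\in\cN$, the functional $c_v=U_2(v,\cdot)$ vanishes on $\cN$ by (C2), so it belongs to $\cA$. For $v\in\cN\cap\cT$, \eqref{eq:two} shows that $c_v^m=0$ and $c_v^x=q_1s_v$. Since $\phi^m\ne0$, the restriction of $\cA$ to $\cZ$ has dimension at least $u+1$. With \eqref{eq:H}, this proves the first claim.

Now assume (C3). For $v\in\cN\cap\cT$, \eqref{eq:three} becomes
\begin{equation}\label{eq:cubic}
E\{c_v^y(m_vq_1s_v+gq_2s_v^2)\}=E(x_vq_2s_v^2).
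\end{equation}
Let $n$ and $\cK$ be the rank and kernel of $v\mapsto c_v$ on $\cN\cap\cZ$. The annihilator $\cK^\perp$ of $\cK$ in the dual of $\cZ$ has dimension $\dim\cA-\dim\cH+n$. We exhibit elements of it, written as pairs of $m$- and $x$-components.

It contains $(\phi^m,\phi^x)$ by (C1), and $(0,q_1s)$ for every $s\in\cS$ by \eqref{eq:two}. Adding an element of $\cK$ to $v$ changes neither $c_v$ nor $s_v$. So \eqref{eq:cubic} shows that $(q_1c_v^ys_v,\,-q_2s_v^2)\in\cK^\perp$, and polarization gives
\begin{equation}\label{eq:polar}
\big(q_1(c_v^ys_{v'}+c_{v'}^ys_v),\ -2q_2s_vs_{v'}\big)\in\cK^\perp\qquad\text{for }v,v'\in\cN\cap\cT.
\end{equation}
The $x$-components of these elements span $\spn(\phi^x,q_1\cS,q_2\cB^2)$.

Finally, fix $v'$ with $s_{v'}\ne0$ and let $v$ range over $\cN\cap\cZ$. Then \eqref{eq:polar} equals $(q_1s_{v'}c_v^y,\,0)$. For these $v$, the functional $c_v$ is determined by $c_v^y$, and $q_1s_{v'}\ne0$ almost surely. This gives $n$ further dimensions with zero $x$-component. Cancelling $n$ yields \eqref{eq:dim}.
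\end{proof}

\begin{lemma}\label{lem:structure}
Suppose that (C1)--(C3) hold and $\dim\cA\le2d$. Then $\dim\cA=2d$ and $\dim\cH_Q\ge d$. Moreover, for the propensity model, $1\in\cB$, $u\in\{1,2\}$ and $\dim\cH_g=d-u$.
\end{lemma}

\begin{proof}
For the outcome model, $\phi^x$, $q_1$ and $q_2$ are polynomials in $Q$ of degrees $1$, $2$ and $3$. The nonconstant logistic function $Q$ satisfies no nontrivial polynomial equation with coefficients polynomial in $L$. The span in \eqref{eq:dim} therefore has dimension $1+d+u(u+1)/2$. If $u\ge1$, then \eqref{eq:H} and \eqref{eq:dim} give $\dim\cA\ge2d+1$. So $u=0$ and $\dim\cH_Q\ge d$.

If $u=0$ for the propensity model as well, then $\cH_Q\oplus\cH_g\oplus\spn(\phi)$ has dimension at least $2d+1$. So $u\ge1$ for that model. Let $u'\in\{u-1,u\}$ be the dimension of $\cB$ modulo constants. The span in \eqref{eq:dim} is now $\spn(1+\omega,\omega\cS,\omega\cB^2)$. Because $1/\omega$ is not a polynomial, its dimension is $1+d+u'(u'+1)/2$. Hence
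\[
2d\ge\dim\cA\ge2d+\{\dim\cH_g-(d-u)\}+(u'+1-u)+u'(u'-1)/2.
\]
The last three terms are nonnegative, so all of them vanish.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:order}}

\begin{proof}[Proof of (a)]
If $k=0$, then (C1) fails. If $k\le d$, then (C1) or (C2) fails by Lemma~\ref{lem:dim}. If $k\le2d-1$, then one of (C1)--(C3) fails by Lemma~\ref{lem:structure}. This gives the first three rows.

For $k=2d$ we may assume (C1)--(C3), so Lemma~\ref{lem:structure} applies. We work in the propensity model $x=m\omega(1-e^{-s})$, on which $U=E\{y\omega(1-e^{-s})\}$. By the equality case of \eqref{eq:H}, the constraints defining $\cN$ have independent derivatives on this model. By the implicit function theorem, every $v\in\cN\cap\cT$ is the velocity at $1$ of a smooth curve $(m_t,s_t,y_t)$ that lies in both the model and $\cN$. Along such a curve,
\[
1-e^{-s_t}=tF_1+t^2F_2+t^3F_3+t^4F_4+O(t^5),
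\]
where each $F_i$ is a polynomial in $L$ and $F_1=s_v$. Let $\cA^y=\{a^y:a\in\cA\}$, and let $\Pi$ be the space of polynomials $F$ with $\omega F\in\cA^y$.

Suppose that $F_i\notin\Pi$ for some curve, and take the least such $i\le4$. Choose a bounded $y^*$ that is annihilated by $\cA^y$ and has $E(y^*\omega F_i)\ne0$. Adding $ty^*$ to $y_t$ keeps the curve in the model and in $\cN$, and changes $U$ by $t^{i+1}E(y^*\omega F_i)+O(t^{i+2})$. By (C1) and \eqref{eq:reduce}, $\Bias(\delta)\ge c\delta^5$ for small $\delta$.

It therefore suffices to rule out the possibility that $F_1,\dots,F_4\in\Pi$ for every such curve. Assume this possibility. Let $\cA_0=\{a\in\cA:a^y=0\}$ and $j=\dim\cA_0-\dim\cH_g$. Then $\dim\cA^y=d+u-j$. The space $\cA^y$ contains a copy of $\cH_Q$. It also contains $\phi^y=1+\omega$, which is not in $\omega\Pi$. Thus
\begin{equation}\label{eq:Pi}
j\le u,\qquad\dim\Pi\le d+u-j-1.
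\end{equation}

We next show that $\dim(\Pi\cap\cS)\ge d-j$. Let $\Lambda(m)$ be the functional $a\mapsto E(a^x\omega m)$ on $\cH_g$. The map $\Lambda$ is onto the $(d-u)$-dimensional dual of $\cH_g$. Consider the curves with $s_v=1$. For these $F_2\in\cS$, and the $t^2$ terms of the constraints in $\cH_g$ give
\[
\Lambda(gF_2)=-\Lambda(m_v).
\]
We may add to $v$ any vector $(m,0,y)\in\cN$. A suitable $y$ exists exactly when $\cA_0$ annihilates $(m,0,0)$, which imposes at most $j$ conditions on $m$. So the values $\Lambda(gF_2)$ fill an affine space of dimension at least $d-u-j$. The kernel of $s\mapsto\Lambda(gs)$ on $\cS$ is $\cB$, and $\cB\subset\Pi$ because $F_1=s_v$. Hence $\dim(\Pi\cap\cS)\ge u+(d-u-j)=d-j$.

If $u=2$, take a curve with nonconstant $s_v$. Its coefficients $F_2$ and $F_3$ have degrees exactly $2$ and $3$, so $\dim\Pi\ge d-j+2$. This contradicts \eqref{eq:Pi}.

If $u=1$, then $d-u-j\ge d-2\ge1$, so some curve with $s_v=1$ has nonconstant $F_2$. Split $s_t$ into its constant and linear parts, $s_t=\alpha_t+\ell_t$. Then $\ell_t=t^2\ell+O(t^3)$ with $\ell\ne0$, and
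\[
e^{-s_t}=e^{-\alpha_t}(1-\ell_t+\ell_t^2/2)+O(t^6).
\]
Hence $F_4+\ell^2/2\in\cS$, so $F_4$ has degree $2$ and $\dim\Pi\ge d-j+1$. This again contradicts \eqref{eq:Pi}.
\end{proof}

\begin{proof}[Proof of (b)]
Let $E'$ denote expectation under a law $P_r$ near $P$, write $Q_\beta=Q_\beta(1,L)$, and put $\Psi(\beta,\gamma)=E'(\psi_1)$. Then
\[
\partial_\beta\Psi=E'\{(1-X/g_\gamma)Q_\beta(1-Q_\beta)z\},\qquad
\partial_\gamma\Psi=-E'\{X(Y-Q_\beta)e^{-z^\top\gamma}z\}.
\]
At $P$ and $(\beta_0,\gamma_0)$, the gradient and both diagonal blocks of the Hessian vanish. The off-diagonal block $E\{(1-g)\dot Qzz^\top\}$ is positive definite. The stationary point is therefore locally unique and analytic in $r$.

If $P_r$ has propensity score $g_{\gamma'}$, then $\Psi(\beta,\gamma')=\mu_1(P_r)$ for all $\beta$. The implicit function theorem gives a solution $\beta$ of $\partial_\gamma\Psi(\beta,\gamma')=0$, and $(\beta,\gamma')$ is then the stationary point. So $T(P_r)=\mu_1(P_r)$. The outcome model is symmetric, and (A4) follows.

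Now let $E'$ refer to the raked law, whose density is $1+O(\delta)$. Let $\gamma^\circ=\gamma_0+O(\delta)$ solve $\partial_\beta\Psi(\beta_0,\gamma^\circ)=0$, and write $s=z^\top(\gamma^\circ-\gamma_0)=\alpha+L^\top\sigma$. Put $\nu(F)=E'\{X(Y-Q)\omega F(L)\}$, which is $O(\delta\|F\|)$. Because the Hessian is invertible, the stationary value differs from $\Psi(\beta_0,\gamma^\circ)$ by at most a constant times the squared norm of the gradient there. That is,
\begin{equation}\label{eq:upper}
T-\mu_1=E'(\phi)+\nu(e^{-s}-1)+O\{|\nu(ze^{-s})|^2\}.
\end{equation}
This is $O(\delta)$ in general, and $O(\delta^2)$ once raking gives $E'(\phi)=0$.

The next $p+1$ variables give $\nu(z)=0$. Factoring out $e^{-\alpha}$ and expanding in $\sigma$, we obtain $\nu(e^{-s}-1)=O(\delta|\sigma|^2)$ and $\nu(ze^{-s})=O(\delta|\sigma|)$. So \eqref{eq:upper} is $O(\delta|\sigma|^2)$, which is $O(\delta^3)$.

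The next $p$ variables give $E'\{(X/g-1)\dot Q(L-\bar l)\}=0$. With the equation defining $\gamma^\circ$, this yields $E'\{X\omega(e^{-s}-1)\dot Q(L-\bar l)\}=0$, and so
\[
E\{(1-g)\dot Q(L-\bar l)s\}=O(\delta^2).
\]
By the choice of $\bar l$, the left side is $E\{(1-g)\dot Q(L-\bar l)(L-\bar l)^\top\}\sigma$. This matrix is positive definite, so $\sigma=O(\delta^2)$ and \eqref{eq:upper} is $O(\delta^5)$. With the last variable, $\gamma^\circ=\gamma_0$ and \eqref{eq:upper} is zero.
\end{proof}

\begin{proof}[Proof of (c)]
The coordinates and the first claim of Lemma~\ref{lem:dim} remain valid with $q_1=1$ and $q_2=0$. This gives the lower bounds for $k\le p+1$. The proofs of (A4) and \eqref{eq:upper} also remain valid with $\dot Q$ replaced by $1$, which gives the matching upper bounds. Finally, rake on the conditional means of $\phi$ and $(X/g-1)z$. Then $\Psi(\beta,\gamma_0)=\mu_1$ for every $\beta$. As in the proof of (A4), the stationary point has $\gamma=\gamma_0$, so the bias is zero.
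\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Breslow et al.(2009)]{breslow}
Breslow, N.~E., T.~Lumley, C.~M. Ballantyne, L.~E. Chambless, and M.~Kulich (2009). Improved Horvitz--Thompson estimation of model parameters from two-phase stratified samples: applications in epidemiology. \emph{Statistics in Biosciences} 1, 32--49.

\bibitem[Chirka(1989)]{chirka}
Chirka, E.~M. (1989). \emph{Complex Analytic Sets}. Kluwer.

\bibitem[Deville and S\"arndal(1992)]{deville}
Deville, J.-C. and C.-E. S\"arndal (1992). Calibration estimators in survey sampling. \emph{Journal of the American Statistical Association} 87, 376--382.

\bibitem[Evans et al.(2020)]{evans}
Evans, K., I.~Fulcher, and E.~J. Tchetgen Tchetgen (2020). A coherent likelihood parametrization for doubly robust estimation of a causal effect with missing confounders. arXiv:2007.10393.

\bibitem[Frongillo and Kash(2021)]{frongillo}
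Frongillo, R. and I.~A. Kash (2021). Elicitation complexity of statistical properties. \emph{Biometrika} 108, 857--879.

\bibitem[Han et al.(2021)]{han}
Han, K., P.~A. Shaw, and T.~Lumley (2021). Combining multiple imputation with raking of weights: an efficient and robust approach in the setting of nearly true models. \emph{Statistics in Medicine} 40, 6777--6791.

\bibitem[Lambert et al.(2008)]{lambert}
Lambert, N.~S., D.~M. Pennock, and Y.~Shoham (2008). Eliciting properties of probability distributions. \emph{Proceedings of the 9th ACM Conference on Electronic Commerce}, 129--138.

\bibitem[Lumley et al.(2011)]{lumley}
Lumley, T., P.~A. Shaw, and J.~Y. Dai (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. \emph{International Statistical Review} 79, 200--220.

\bibitem[Qiu et al.(2026)]{qiu}
Qiu, S., S.~Gruber, P.~A. Shaw, B.~D. Williamson, and M.~J. van der Laan (2026). Efficient targeted maximum likelihood estimators for two-phase design problems. arXiv:2602.24131.

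\bibitem[Robins et al.(1994)]{rrz}
Robins, J.~M., A.~Rotnitzky, and L.~P. Zhao (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{Journal of the American Statistical Association} 89, 846--866.

\bibitem[Vermeulen and Vansteelandt(2015)]{vermeulen}
Vermeulen, K. and S.~Vansteelandt (2015). Bias-reduced doubly robust estimation. \emph{Journal of the American Statistical Association} 110, 1024--1036.

\bibitem[Williamson et al.(2026)]{williamson}
Williamson, B.~D., R.~Zou, T.~Lumley, B.~E. Shepherd, and P.~A. Shaw (2026). Marginal generalized raking with parametric working models. arXiv:2607.29629.

\bibitem[Zhao and Percival(2017)]{zhao}
Zhao, Q. and D.~Percival (2017). Entropy balancing is doubly robust. \emph{Journal of Causal Inference} 5, 20160010.

\end{thebibliography}
\end{document}
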